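# The Exponential Cost of Sign Inputs in Nearly Linear Recurrent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a trajectory must be to identify a nearly linear recurrent model from independent symmetric inputs. Suppose that there are $n$ states and $p\ge 2n$ inputs, that the input matrix is well conditioned, and that the nonlinearity is within $\varepsilon$ of linear in Lipschitz norm. The minimax length is of order $p+\exp(\Theta(\varepsilon^4n^2/p))$ until $\varepsilon$ reaches the order of $\sqrt{\log(p/n)/\log p}$, beyond which no length suffices. Both lower bounds are attained by contractive networks with random sign inputs and one scalar activation shared by all neurons. They refute the nearly linear sample complexity stated by Bahmani and Romberg, and they separate sign inputs from Gaussian inputs. The matching upper bound is attained by the convex program of those authors and does not require stability.

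## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a known differentiable convex function with $\nabla f(0)=0$. Starting from $x_0=0$, a state evolves as
$$x_t=\nabla f(A_\star x_{t-1}+B_\star u_{t-1}),\tag{1}$$
where the inputs $u_t$ are independent copies of a random vector $u\in\mathbb R^p$. The matrices $A_\star\in\mathbb R^{n\times n}$ and $B_\star\in\mathbb R^{n\times p}$ are unknown. The usual recurrent neural network is the case in which $\nabla f$ applies one increasing function $\phi$ to every coordinate.

**Problem.** If $\nabla f$ is close to linear and $u$ has independent symmetric coordinates, what is the shortest horizon $T$ at which $(u_t,x_t)_{0\le t\le T}$ determines $A_\star$ and $B_\star$?

Bahmani and Romberg (2019, Theorem 1) state that $T=\tilde O(n+p)$ is enough for contractive dynamics. For a well-conditioned $B_\star$, their hypothesis permits a constant deviation from linearity. We show that this statement is false, and we find the correct dependence on the deviation. When $p\asymp n$, a linear sample complexity tolerates a deviation of order only $(\log n/n)^{1/4}$.

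Throughout, $n\ge2$ and $p\ge 2n$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|B\|_{1\to2}$ for the largest column norm, and $\sigma(B)=\lambda_{\min}^{1/2}(BB^{\mathsf T})$. The all-ones vector in $\mathbb R^n$ is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^{\mathsf T}/n$. A *sign input* is uniform on $\{\pm1\}^p$.

### 1.1 Related work

Oymak (2019) treats (1) with Gaussian inputs and a Lipschitz scalar activation whose slope is bounded away from zero. He proves a dimension-free lower bound on the state covariance and learns stable, well-conditioned networks from $\tilde O(n+p)$ samples. Bahmani and Romberg (2019), the work closest to ours, introduced the gradient formulation and a convex estimator, with the aim of covering non-Gaussian inputs. Our examples meet Oymak's hypotheses on the network, so his conclusion does not extend even to bounded inputs with independent coordinates.

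Sattar and Oymak (2020), Foster et al. (2020), Jain et al. (2021), and Ziemann and Tu (2022) study models in which noise is added after the activation. That noise excites the state directly. In (1), all excitation has to pass through the nonlinearity.

Known obstructions to identification have other causes:

- Tsiamis and Pappas (2021) give exponential lower bounds for linear systems in which few directions are directly excited.
- Jain et al. (2021) give an exponential lower bound for the ReLU, which is flat on a half-line.
- Mania et al. (2020) and Musavi et al. (2026) give systems whose features are informative only in a region that random inputs rarely or never reach.

In our examples every direction is actuated, the weights are well conditioned, and the slope of the activation is everywhere close to one. We know of no published superlinear lower bound under these conditions.

Several ingredients are classical. Nonconvex Lipschitz functions on the discrete cube can fluctuate on the scale $n^{1/4}$ (Ledoux and Talagrand, 1991, Chapter 1), and a unit vector can have correlation $O(1/\sqrt{\log n})$ with all $0/1$ vectors (see Bollobás and Nikiforov, 2004). These facts suggest our two scales. Neither provides a scalar activation with a well-conditioned weight matrix, which we build from Haar vectors and the Ramanujan multigraphs of Marcus et al. (2015). Our upper bound splits coefficients into large and small ones as in Montgomery-Smith (1990), and it borrows the flip of a single input sign from Bahmani and Romberg.

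### 1.2 The estimator

Put $C_\star=[A_\star\ \ B_\star]$ and $z_t=(x_t;u_t)$. Up to a rescaling of $u_t$ that does not affect exact recovery, the estimator of Bahmani and Romberg is
$$\hat C\in\operatorname*{argmin}_{C}\ \sum_{t=1}^T f(Cz_{t-1})-\langle x_t,Cz_{t-1}\rangle.\tag{2}$$
If $\nabla f$ is injective, the only minimizer of $y\mapsto f(y)-\langle x_t,y\rangle$ is $C_\star z_{t-1}$. Hence $C_\star$ is the unique solution of (2) exactly when $\Sigma=\sum_{t=0}^{T-1}z_tz_t^{\mathsf T}$ is invertible.

### 1.3 Assumptions

**Assumption 1 (near linearity).** For some invertible matrix $F$, the map $y\mapsto F^{-1}\nabla f(y)-y$ is $\varepsilon$-Lipschitz, where $0<\varepsilon<1$.

In particular, $\nabla f$ is injective. Bahmani and Romberg instead take $f$ to be $\lambda$-strongly convex and $\Lambda$-smooth, and require a matrix-valued function $F(\cdot)$ with
$$\|\Gamma(x,y)-F(x)y\|\le\varepsilon_0\|y\|,\qquad \Gamma(x,y)=\tfrac12\big(\nabla f(x+y)-\nabla f(x-y)\big).\tag{3}$$
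Although (3) looks like a local condition, it implies the global one.

**Lemma 1.** *If such an $f$ obeys (3) with $0<\varepsilon_0<\lambda/4$, then Assumption 1 holds with $F=F(0)$ and $\varepsilon=3\varepsilon_0/(\lambda-\varepsilon_0)$.*

*Proof.* Smoothness gives $\|\Gamma(x,y)-\Gamma(0,y)\|\le\Lambda\|x\|$, so $\|(F(x)-F(0))y\|\le2\varepsilon_0\|y\|+\Lambda\|x\|$. Scaling $y$ to infinity yields $\|F(x)-F(0)\|\le2\varepsilon_0$. Any two points can be written as $x\pm y$, so $y\mapsto\nabla f(y)-F(0)y$ is $3\varepsilon_0$-Lipschitz. Strong convexity and (3) give $\|F(0)y\|\ge(\lambda-\varepsilon_0)\|y\|$. ∎

Call $\phi:\mathbb R\to\mathbb R$ an *$\varepsilon$-activation* if $\phi(0)=0$ and $s\mapsto\phi(s)-s$ is $\varepsilon$-Lipschitz. Then $f(y)=\sum_i\int_0^{y_i}\phi$ satisfies both Assumption 1 and (3), with $F\equiv I$, $\varepsilon_0=\varepsilon$, $\lambda=1-\varepsilon$, and $\Lambda=1+\varepsilon$.

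**Assumption 2 (input distribution).** The coordinates of $u$ are independent and symmetric. Each has variance one and mean absolute value at least $\mu>0$.

By the Cauchy–Schwarz inequality, each coordinate is nonzero with probability at least $\mu^2$. If the fourth moments are at most $\eta$, Hölder's inequality allows $\mu=\eta^{-1/2}$. Thus all inputs admitted by Bahmani and Romberg are covered.

**Assumption 3 (well-conditioned input matrix).** With $\sigma=\sigma(B_\star)>0$,
$$\|B_\star\|\le\kappa\sigma\qquad\text{and}\qquad\|B_\star\|_{1\to2}\le\kappa\sigma\sqrt{n/p}.$$

This combines a bound on the condition number with their requirement that no column carry much more than its share of the energy.

## 2 Main result

Let $T_\star$ be the least $T$ for which some estimator returns $C_\star$ with probability at least $3/4$ in every model satisfying Assumptions 1–3. The estimator may be randomized, and it knows $f$ and the law of $u$. Define
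$$H=\frac{\varepsilon^4n^2}{p},\qquad \varepsilon_{\rm c}=\sqrt{\frac{\log(p/n)}{\log p}}.$$

**Theorem 1.** *Fix $\kappa\ge42$ and $\mu\in(0,1]$. There are $c_0,c_1>0$, depending only on $\kappa$ and $\mu$, for which the following hold.*

*(i) For every $\varepsilon\in(0,1)$, we have $T_\star\ge\max\{p,\ \tfrac14e^{H/20000}\}$.*

*(ii) If $\varepsilon\le c_0\varepsilon_{\rm c}$, then for every $A_\star$ and $\delta\in(0,1)$, the program (2) recovers $C_\star$ with probability at least $1-\delta$ whenever*
$$T\ge c_1\big(p+e^{c_1H}\log(2/\delta)\big).$$

*(iii) If $\varepsilon\ge56\,\varepsilon_{\rm c}$, then $T_\star=\infty$.*

*Parts (i) and (iii) remain true if the models are restricted to sign inputs, odd piecewise linear $\varepsilon$-activations, and $\|A_\star\|\le1/2$. All such models are contractive.*

For $p\asymp n$, the theorem gives three regimes, with suitable constants $c$ and $c'$.

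| Deviation from linearity | Minimax horizon |
|---|---|
| $\varepsilon\le c(\log n/n)^{1/4}$ | $\Theta(n)$ |
| $c'(\log n/n)^{1/4}\le\varepsilon\le c/\sqrt{\log n}$ | $\exp(\Theta(\varepsilon^4n))$ |
| $\varepsilon\ge c'/\sqrt{\log n}$ | $\infty$ |

One can also fix a small $\varepsilon$ and ask how many inputs are needed. Identification becomes possible at $p=n^{1+\Theta(\varepsilon^2)}$. A horizon linear in $p$ becomes possible only at $p\asymp\varepsilon^4n^2/\log n$.

Settling for approximate recovery does not help. The exponential bound in (i) and the impossibility in (iii) come from two matrices $A_\star$ at distance one that generate the same trajectory. In (iii) they do so for every sequence of sign vectors, including sequences chosen by feedback.

The theorem concerns the worst case, and we have not optimized its constants. Between $c_0\varepsilon_{\rm c}$ and $56\varepsilon_{\rm c}$ it gives only the lower bound (i). Part (ii) shows that $\Sigma$ is invertible but does not quantify its smallest eigenvalue.

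The slopes of our activations change many times. The next result shows that some oscillation is necessary.

**Proposition 1.** *Let $\nabla f$ act coordinatewise by $\phi(s)=\int_0^s\phi'$, where $\phi'$ is right-continuous, takes values in $[\lambda,\Lambda]\subset(0,\infty)$, and has total variation $V$. Suppose that $u$ is a sign input and that*
$$\omega=\lambda\sigma(B_\star)-\tfrac V2\|B_\star\|_{1\to2}>0.$$
*Then, for every $A_\star$, (2) recovers $C_\star$ with probability at least $1-\delta$ when $T\gtrsim\big((\Lambda+V)\|B_\star\|/\omega\big)^4(p+\log(1/\delta))$.*

The leaky ReLU has $V=\Lambda-\lambda$. For this principal example of Bahmani and Romberg, a linear sample complexity therefore survives under sign inputs, provided that $B_\star$ is well conditioned and the two slopes are close.

## 3 Counterexample

This section constructs the network behind part (i). Let $q=\lceil4/\varepsilon\rceil\le5/\varepsilon$. Let $\tau$ be the triangle wave of period one with $\tau(s)=s$ on $[-\frac14,\frac14]$ and $\tau(s)=\frac12-s$ on $[\frac14,\frac34]$. Then
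$$\phi(s)=s+\frac4q\,\tau(s)$$
is an odd $\varepsilon$-activation that does not depend on $n$ or $p$.

By Lemma 6 in Appendix B, some sum $M$ of $q^2$ permutation matrices obeys $\|M-q^2J\|\le2q$. Set
$$B_0=4qI+M-q^2J,\qquad B_\star=[\,B_0\ \cdots\ B_0\ \ 0\,],$$
with $m=\lfloor p/n\rfloor$ copies of $B_0$ followed by $p-mn$ zero columns.

For large $n$, the matrix $B_0$ is an integer matrix minus a rank-one matrix with tiny entries. The two parts nearly cancel in the direction $\mathbf 1$. The activation fixes the integers and slightly stretches small offsets from them, which makes the cancellation exact.

**Lemma 2 (collapse with high probability).** *This $B_\star$ satisfies Assumption 3 with $\kappa=5$, and a sign input obeys*
$$\mathbb P\big(\mathbf 1^{\mathsf T}\phi(B_\star u)\ne0\big)\le2e^{-H/20000}.$$

*Proof.* The singular values of $B_0$ lie in $[2q,6q]$, and those of $B_\star$ are $\sqrt m$ times as large. Since $\|B_\star\|_{1\to2}\le6q$ and $m\ge p/(2n)$, Assumption 3 holds with $\kappa=3\sqrt2<5$.

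Let $y\in\mathbb Z^n$ be the sum of the first $m$ length-$n$ blocks of $u$. Put $\bar y=\mathbf 1^{\mathsf T}y/n$ and $N=4qI+M$. Then $B_\star u=Ny-q^2\bar y\,\mathbf 1$, and $Ny$ is an integer vector. For $k\in\mathbb Z$ and $|s|\le\frac14$ we have $\phi(k+s)=k+(1+4/q)s$. On the event $q^2|\bar y|\le\frac14$, it follows that
$$\phi(B_\star u)=Ny-(q^2+4q)\,\bar y\,\mathbf 1.$$
Every column of $N$ sums to $q^2+4q$, so this vector is orthogonal to $\mathbf 1$.

Finally, $n\bar y$ is a sum of at most $p$ independent signs. Hoeffding's inequality gives
$$\mathbb P\big(q^2|\bar y|>\tfrac14\big)\le2\exp\Big(-\frac{n^2}{32q^4p}\Big)\le2e^{-H/20000}.\qquad∎$$

We now check this network against Theorem 1 of Bahmani and Romberg. We use the statement and numbering of their arXiv version. Besides (3), contraction, and $\|B_\star\|_{1\to2}/\|B_\star\|_{\rm F}=O(p^{-1/2})$, the theorem requires positivity of
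$$\theta=0.6\min_i\min\{\beta,(\lambda-\varepsilon_0)\sigma(B_{\star\backslash i})\}-\varepsilon_0K\log^{1/\alpha}(10\max\{\eta,3\})\,\|B_\star\|_{1\to2}.$$
Here $B_{\star\backslash i}$ is $B_\star$ with column $i$ set to zero, and $\beta$ is a free scaling constant. The constants $K$ and $\eta$ bound the $\psi_\alpha$ norms and fourth moments of unit linear forms in $u$. For sign inputs we may take $\alpha=K=2$ and $\eta=3$.

Choose $\varepsilon=1/50$, $p=2n$, $A_\star=J/2$, and $\beta=400$, so that $q=200$. Then $\Lambda\|A_\star\|=0.51$ and $\|B_\star\|_{1\to2}/\|B_\star\|_{\rm F}\le3p^{-1/2}$. Zeroing a column leaves one copy of $B_0$ intact, so
$$\theta\ge0.6\cdot0.96\cdot400-0.04\sqrt{\log30}\cdot1200>140.$$
For large $n$, their remaining conditions hold with $T=n^2$, $\delta=1/4$, and a stride $L=O(\log n)$. Their theorem thus asserts that $\Sigma\succ0$ with probability at least $3/4$.

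By Lemma 2, however, with probability tending to one all the vectors $\phi(B_\star u_t)$, $t<T$, are orthogonal to $\mathbf 1$. On this event, induction gives $A_\star x_t=0$ and $\mathbf 1^{\mathsf T}x_t=0$ for all $t\le T$, so $\Sigma$ is singular. In contrast, $O(n\log n)$ Gaussian inputs identify the same network (Oymak, 2019, Theorem 3.3, after rescaling).

The error is in the proof of their Lemma 6, which compares two inputs that differ in one sign. Condition (3) produces a linear term and an error term, both in the half-difference of these inputs. That proof places the half-sum in the linear term and the half-difference in the error term. The half-sum has $p-1$ active coordinates and the half-difference has one. Our Lemma 5 records what a single flip does prove.

## 4 Proof of the main result

**Proof of Theorem 1.** We begin with the lower bounds. Given $\phi$ and $B_\star$, let $\mathcal E$ be the event that $\mathbf 1^{\mathsf T}\phi(B_\star u_t)=0$ for all $t<T$. On $\mathcal E$, both $A_\star=J/2$ and $A_\star=-J/2$ produce $x_t=\phi(B_\star u_{t-1})$ for $1\le t\le T$. For one of these two matrices, any given estimator therefore has operator norm error at least $1/2$ with probability at least $\mathbb P(\mathcal E)/2$.

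Lemma 2 gives $\mathbb P(\mathcal E)\ge1-2Te^{-H/20000}$. A success probability of $3/4$ thus forces $T\ge\frac14e^{H/20000}$.

To see that $T_\star\ge p$, let $\phi$ be the identity and $A_\star=0$. Draw $B_\star$ uniformly from a ball around $[I\ \cdots\ I\ \ 0]$, with $\lfloor p/n\rfloor$ copies of $I$, small enough that Assumption 3 holds throughout. Fix the inputs and the randomness of the estimator. If $T<p$, the states are a linear function of $B_\star$ with a nontrivial kernel. The estimator is correct at no more than one point of each fiber, so its success probability is zero by Fubini's theorem. This proves (i).

Part (iii) follows from the next lemma, which makes $\mathcal E$ certain. It is proved in Appendix A, as are the two lemmas after it.

**Lemma 3 (collapse of the whole cube).** *If $56\varepsilon_{\rm c}\le\varepsilon<1$, there are an odd piecewise linear $\varepsilon$-activation $\phi$ and a matrix $B_\star$ satisfying Assumption 3 with $\kappa=42$ such that $\mathbf 1^{\mathsf T}\phi(B_\star u)=0$ for all $u\in\{\pm1\}^p$.*

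For (ii), set $D=64\kappa^2/\mu^4$ and $c_0=(8D)^{-1/2}$. We need two lower bounds on the probability that the next state leaves a given subspace. The first shows that the exponent in Lemma 2 has the right order.

**Lemma 4 (escape from a hyperplane).** *Under Assumptions 1–3 with $\varepsilon\le c_0\varepsilon_{\rm c}$, for all $a\in\mathbb R^n$ and $w\ne0$,*
$$\mathbb P\big(w^{\mathsf T}\nabla f(a+B_\star u)\ne0\big)\ge\pi_1:=2^{-10}\mu^4e^{-4-64D^2H}.$$

**Lemma 5 (escape from a smaller subspace).** *Under Assumptions 1–3, for all $a\in\mathbb R^n$ and every subspace $\mathcal V\subset\mathbb R^n$ of codimension greater than $k_0:=\kappa^2\varepsilon^2n$,*
$$\mathbb P\big(\nabla f(a+B_\star u)\notin\mathcal V\big)\ge\pi_0:=\mu^2/2.$$

Let $\mathcal Z_k=\operatorname{span}(z_1,z_3,\dots,z_{2k-1})$, with $\mathcal Z_0=\{0\}$. Condition on $u_0,\dots,u_{2k-1}$, which determine $\mathcal Z_k$ and $a=A_\star x_{2k}$. The next vector is
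$$z_{2k+1}=\big(\nabla f(a+B_\star u_{2k});\ u_{2k+1}\big).$$

Suppose that $\mathcal Z_k^\perp$ contains a vector $(w;h)$ with some $h_j\ne0$. Flipping the $j$th coordinate of $u_{2k+1}$ preserves its law and, unless that coordinate is zero, changes $\langle(w;h),z_{2k+1}\rangle$. Hence $z_{2k+1}\notin\mathcal Z_k$ with conditional probability at least $\pi_0$. If there is no such vector, then $\mathcal Z_k=\mathcal V\times\mathbb R^p$ for a subspace $\mathcal V$ of the same codimension, and Lemmas 4 and 5 apply.

In each round, the codimension therefore drops with conditional probability at least $\pi_0$ while it exceeds $k_0$, and at least $\pi_1$ while it is positive.

Consider trials whose conditional success probabilities are at least $\pi$. By binomial domination and Chernoff's bound, $\lceil(2r+8\log(2/\delta))/\pi\rceil$ of them yield at least $r$ successes, except with probability $\delta/2$. Apply this first with $(r,\pi)=(n+p,\pi_0)$ and then with $(r,\pi)=(k_0,\pi_1)$. It follows that $\Sigma$ is invertible with probability at least $1-\delta$ once
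$$T\gtrsim\frac{p+\log(2/\delta)}{\pi_0}+\frac{k_0+\log(2/\delta)}{\pi_1}.$$
Since $k_0/\pi_1=\kappa^2\sqrt{pH}/\pi_1\le\kappa^2(p+H/\pi_1^2)$, this proves (ii). ∎

## References

S. Bahmani and J. Romberg. Convex programming for estimation in nonlinear recurrent models. arXiv:1908.09915, 2019. Journal version: *Journal of Machine Learning Research*, 21(235):1–20, 2020.

B. Bollobás and V. Nikiforov. Hermitian matrices and graphs: singular values and discrepancy. *Discrete Mathematics*, 285:17–32, 2004.

D. J. Foster, A. Rakhlin, and T. Sarkar. Learning nonlinear dynamical systems from a single trajectory. arXiv:2004.14681, 2020.

P. Jain, S. S. Kowshik, D. Nagaraj, and P. Netrapalli. Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. arXiv:2105.11558, 2021.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

H. Mania, M. I. Jordan, and B. Recht. Active learning for nonlinear system identification with guarantees. arXiv:2006.10277, 2020.

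A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. In *FOCS*, 2015. arXiv:1505.08010.

S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society*, 109:517–522, 1990.

N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li. Finite sample identification of analytic nonlinear systems. arXiv:2608.29908, 2026.

S. Oymak. Stochastic gradient descent learns state equations with nonlinear activations. In *COLT*, 2019. Numbering as in arXiv:1809.03019.

Y. Sattar and S. Oymak. Non-asymptotic and accurate learning of nonlinear dynamical systems. arXiv:2002.08538, 2020.

A. Tsiamis and G. J. Pappas. Linear systems can be hard to learn. In *IEEE Conference on Decision and Control*, 2021.

I. Ziemann and S. Tu. Learning with little mixing. arXiv:2206.08269, 2022.

## Appendix A. Proofs for technical lemmas

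In the appendices, $u_j$ denotes the $j$th coordinate of $u$.

**Proof of Lemma 3.** We start from a matrix whose columns sum to zero and perturb it at many scales until it is well conditioned. The activation then reads the perturbation from the digits of its argument and removes it.

*Parameters.* Let $m$ be the largest odd integer not exceeding $p/(2n)$, so that $m\ge p/(6n)$. Put
$$Q=8m,\qquad \ell=\lceil256/\varepsilon^2\rceil,\qquad \rho=4/\sqrt\ell\le\varepsilon/4.$$
We have $Q\le(p/n)^3$ and $12\ell+1\le56^2/\varepsilon^2\le\varepsilon_{\rm c}^{-2}$. Hence $(p/n)^{12\ell+1}\le p$, which gives $Q^{4\ell}\le n$. Let $n'\ge n/2$ be the largest multiple of $Q^{4\ell}$ not exceeding $n$.

*The matrix.* For $j=1,\dots,2\ell$, partition $\{1,\dots,n'\}$ into consecutive *blocks of level $j$*, each of length $Q^{2j}$. For such a block $\mathcal I$, let $h_{\mathcal I}\in\mathbb R^n$ equal $Q^{-j}$ on its first half, $-Q^{-j}$ on its second half, and zero elsewhere. Since $Q$ is even, a block lies within one half of every larger block that contains it. These Haar vectors are therefore orthonormal, and they are orthogonal to $\mathbf 1$.

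Keep all blocks of even level. Keep a block of odd level $j$ exactly when it lies in the second half of the block of level $j+1$ containing it. Let $W$ have the columns $h_{\mathcal I}$ of the kept blocks, of which there are at most $n\sum_{j\ge1}Q^{-2j}\le n$. Form $W_+$ from $W$ by replacing each even-level column by its positive part and each odd-level column by zero.

Take $M$ from Lemma 6 with $d=10$, and define
$$G=10I-M,\qquad \widetilde W=W+\rho W_+,\qquad B_0=[\,G\ \ \widetilde W\,].$$
The matrix $B_0$ has at most $2n$ columns. Let $B_\star$ consist of $m$ copies of $B_0$, padded with zero columns.

*Conditioning.* We have $G^{\mathsf T}\mathbf 1=0$, and $4\|w\|\le\|G^{\mathsf T}w\|\le16\|w\|$ for $w\perp\mathbf 1$. At each even level, the columns of $W_+$ have disjoint supports and squared norm $1/2$. Thus $\|W_+\|^2\le\ell/2$ and $\|\widetilde W\|\le1+2\sqrt2\le4$. With $e=\mathbf 1/\sqrt n$,
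$$\|\widetilde W^{\mathsf T}e\|^2=\frac{\rho^2}{n}\sum_{j=2,4,\dots,2\ell}\frac{n'}{Q^{2j}}\Big(\frac{Q^j}{2}\Big)^2=\frac{4n'}{n}\ge2.$$
Write any $w$ as $se+w_\perp$ with $w_\perp\perp e$. Then $4\|w_\perp\|\le\|G^{\mathsf T}w\|$, and
$$\sqrt2\,|s|\le\|\widetilde W^{\mathsf T}w\|+4\|w_\perp\|\le\|\widetilde W^{\mathsf T}w\|+\|G^{\mathsf T}w\|\le\sqrt2\,\|B_0^{\mathsf T}w\|.$$
Hence $\sigma(B_0)^2\ge16/17$, while $\|B_0\|^2\le16^2+4^2=16\cdot17$. Both $B_0$ and $B_\star$ therefore have condition number at most $17$. Moreover,
$$\|B_\star\|_{1\to2}\le\|B_0\|\le17\sigma(B_\star)/\sqrt m\le42\,\sigma(B_\star)\sqrt{n/p}.$$

*The activation.* For an integer string $d=(d_0,\dots,d_{2\ell})$ with $|d_j|\le m$ for $j\ge1$, let
$$s(d)=\sum_{j=0}^{2\ell}d_jQ^{-j},\qquad r(d)=\sum_{j=2,4,\dots,2\ell}\mathbb 1\{d_{j-1}=0\}\,d_jQ^{-j}.$$
Suppose that $d$ and $d'$ first differ at position $j$, by $k\ge1$ in absolute value. In both sums, the terms before position $j$ agree. The terms at position $j$ differ by $kQ^{-j}$ in $s$, and by at most that amount in $r$. In either sum, the later terms differ by a total of at most $2mQ^{-j}/(Q-1)\le Q^{-j}/3$. Thus $s$ is injective, and
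$$|r(d)-r(d')|\le(k+\tfrac13)Q^{-j}\le2(k-\tfrac13)Q^{-j}\le2|s(d)-s(d')|.$$

The values of $s$ form a discrete symmetric set containing $\mathbb Z$. Set $\Psi(s(d))=r(d)$ and interpolate linearly between consecutive values. Then $\Psi$ is odd and $2$-Lipschitz, so $\psi=\mathrm{id}+\rho\Psi$ has slopes in $[1-\varepsilon/2,1+\varepsilon/2]$. Its inverse $\phi=\psi^{-1}$ is odd and piecewise linear, with slopes in $[1-\varepsilon,1+\varepsilon]$.

*Cancellation.* For $u\in\{\pm1\}^p$ we have $B_\star u=Gy'+\widetilde Wy$, where each entry of $y'$ and $y$ is a sum of $m$ signs. As $m$ is odd, these entries are nonzero.

Fix a row $i\le n'$, and let $\mathcal I_j$ be the block of level $j$ containing $i$. Then $(Gy'+Wy)_i=s(d)$, where $d_0=(Gy')_i$ and, for $j\ge1$,
$$d_j=\begin{cases}Q^jh_{\mathcal I_j}(i)\,y_{\mathcal I_j}=\pm y_{\mathcal I_j}&\text{if }\mathcal I_j\text{ is kept},\\0&\text{otherwise}.\end{cases}$$
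For even $j\ge2$, the digit $d_{j-1}$ vanishes exactly when $\mathcal I_{j-1}$ is discarded, that is, when $h_{\mathcal I_j}(i)>0$. Therefore $r(d)=(W_+y)_i$. For $i>n'$, the same two identities hold with $d_1=\dots=d_{2\ell}=0$.

We conclude that $\psi(Gy'+Wy)=B_\star u$. Hence $\phi(B_\star u)=Gy'+Wy$, which is orthogonal to $\mathbf 1$. ∎

**Proof of Lemma 4.** Let $g(u)=w^{\mathsf T}\nabla f(a+B_\star u)$. Rescale $w$ so that $v=B_\star^{\mathsf T}F^{\mathsf T}w$ is a unit vector. Then $\|F^{\mathsf T}w\|\le1/\sigma$, and Assumption 1 gives
$$|g(u)-g(u')-v^{\mathsf T}(u-u')|\le\frac\varepsilon\sigma\|B_\star(u-u')\|.\tag{4}$$
We will couple two biased inputs for which the linear term in (4) exceeds the error, and then remove the bias by a change of measure.

*Choosing the bias.* Put $\gamma=n/p$ and $s_0=\max\{2,8D\sqrt H\}$. We claim that some $\zeta\in[0,1]^p$, supported on the support of $v$, has $S=\sum_j\zeta_j|v_j|>0$ and
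$$\|\zeta\|\le s_0,\qquad\sum_j\zeta_jv_j^2\le S^2,\qquad D\varepsilon^2\big(\|\zeta\|^2+\gamma\|\zeta\|_1\big)\le S^2.\tag{5}$$
By hypothesis, $8D\varepsilon^2\le\varepsilon_{\rm c}^2\le1$. Let $\mathcal J_0=\{j:|v_j|\le1/s_0\}$.

If $\|v_{\mathcal J_0}\|^2\ge1/2$, take $\zeta_j=s_0|v_j|$ on $\mathcal J_0$ and zero elsewhere. Then $S\ge s_0/2\ge1$, and the first two conditions hold. The left side of the third is at most
$$D\varepsilon^2s_0^2+D\varepsilon^2\gamma\sqrt p\,s_0=D\varepsilon^2s_0^2+D\sqrt H\,s_0\le s_0^2/4\le S^2.$$

Otherwise, note that $s_0\le\max\{2,n/\sqrt p\}\le n$. Each $j\notin\mathcal J_0$ therefore has $|v_j|\in(\gamma^k,\gamma^{k-1}]$ for an integer $k$ with
$$1\le k\le1+\frac{\log n}{\log(p/n)}=\varepsilon_{\rm c}^{-2}.$$
Group these indices by $k$. Some group $\mathcal J$ has $\|v_{\mathcal J}\|^2\ge\varepsilon_{\rm c}^2/2\ge4D\varepsilon^2$. Take $\zeta_j=|v_j|/\|v_{\mathcal J}\|_\infty$ on $\mathcal J$ and zero elsewhere. Then $1\le\|\zeta\|\le s_0$ and $S=\|\zeta\|\,\|v_{\mathcal J}\|$, which gives the first two conditions. Since $\zeta_j\ge\gamma$ on $\mathcal J$, we have $\gamma\|\zeta\|_1\le\|\zeta\|^2$, which gives the third.

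*The coupling.* Let $\xi_j$ be independent Bernoulli variables with means $\zeta_j$, independent of $u$. Define
$$u_j^\pm=(1-\xi_j)u_j\pm\xi_j\operatorname{sgn}(v_j)|u_j|,\qquad\Delta=\tfrac12(u^+-u^-).$$
The variable $X=v^{\mathsf T}\Delta=\sum_j\xi_j|v_j||u_j|$ is nonnegative and has $\mu S\le\mathbb EX\le S$. By (5), $\operatorname{Var}X\le S^2$. The Paley–Zygmund inequality yields $\mathbb P(X\ge\mu S/2)\ge\mu^2/8$.

The coordinates of $\Delta$ are independent, with $|\mathbb E\Delta_j|\le\zeta_j$ and $\mathbb E\Delta_j^2=\zeta_j$. Assumption 3 and (5) give
$$\mathbb E\|B_\star\Delta\|^2\le\|B_\star\|^2\|\zeta\|^2+\|B_\star\|_{1\to2}^2\|\zeta\|_1\le\frac{\kappa^2\sigma^2S^2}{D\varepsilon^2}.$$
By Markov's inequality, the event $\frac\varepsilon\sigma\|B_\star\Delta\|\ge\mu S/2$ has probability at most $4\kappa^2/(D\mu^2)=\mu^2/16$. Thus (4) shows that $g(u^+)\ne g(u^-)$ with probability at least $\mu^2/16$. For one of the two signs, it follows that $\mathbb P(g(u^\pm)\ne0)\ge\mu^2/32$.

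*Change of measure.* By symmetry, the law of $u^\pm$ has density $y\mapsto\prod_j(1\pm\zeta_j\operatorname{sgn}(v_jy_j))$ with respect to the law of $u$, where $\operatorname{sgn}0=0$. The second moment of this density is at most $\prod_j(1+\zeta_j^2)\le e^{s_0^2}$. The Cauchy–Schwarz inequality gives
$$(\mu^2/32)^2\le e^{s_0^2}\,\mathbb P(g(u)\ne0).$$
Since $s_0^2\le4+64D^2H$, the lemma follows. ∎

**Proof of Lemma 5.** Let $P$ be the orthogonal projection onto $(F^{-1}\mathcal V)^\perp$. Its rank exceeds $k_0$, so
$$\|PB_\star\|_{\rm F}^2>k_0\sigma^2\ge\varepsilon^2n\|B_\star\|^2\ge\varepsilon^2\|B_\star\|_{\rm F}^2.$$
Some column $b_j$ of $B_\star$ therefore has $\|Pb_j\|>\varepsilon\|b_j\|$. Let $u'$ be $u$ with its $j$th sign flipped. By Assumption 1,
$$\big\|PF^{-1}\big(\nabla f(a+B_\star u)-\nabla f(a+B_\star u')\big)\big\|\ge2|u_j|\big(\|Pb_j\|-\varepsilon\|b_j\|\big).$$
When $u_j\ne0$, the two gradients cannot both lie in $\mathcal V$. They have the same law, and $\mathbb P(u_j\ne0)\ge\mu^2$. ∎

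## Appendix B. Auxiliary lemmas

The following is Theorem 1.1 of Marcus et al. (2015), written in terms of the biadjacency matrix.

**Lemma 6.** *For all integers $n\ge2$ and $d\ge3$, there is a sum $M$ of $d$ permutation matrices of size $n\times n$ with $\|M-dJ\|\le2\sqrt{d-1}$.*

The last lemma replaces Lemma 4 when the slope has small total variation.

**Lemma 7.** *Under the hypotheses of Proposition 1, put $R=(\Lambda+V)\|B_\star\|$. For every $a\in\mathbb R^n$ and every unit vector $w$, the function $g(u)=w^{\mathsf T}\phi(a+B_\star u)$ obeys*
$$\mathbb P(g(u)\ne0)\ge\frac{\omega^4}{768R^4}.$$

*Proof.* We first bound $h=\mathbb E[g(u)u]$ from below. Write $B_\star=(b_{ij})$, $Y_i=(a+B_\star u)_i$, and $Y_{ij}=Y_i-b_{ij}u_j$. Let $U$ be uniform on $[-1,1]$ and independent of $u$. Define the average slopes
$$\alpha_i=\mathbb E\phi'(Y_i)\ge\lambda,\qquad\alpha_{ij}=\mathbb E\phi'(Y_{ij}+b_{ij}U).$$
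Averaging over $u_j$ gives $h_j=\sum_iw_ib_{ij}\alpha_{ij}$.

Write $\phi'(s)=\phi'(-\infty)+\int\mathbb 1\{s\ge t\}\,\nu(dt)$, where the signed measure $\nu$ has total variation $V$. Fix $i$ and $t$, and let $I_j$ be the probability that flipping $u_j$ changes $\chi=\mathbb 1\{Y_i\ge t\}$. Since $\chi$ is monotone in each coordinate, $I_j=|\mathbb E(2\chi-1)u_j|$. Bessel's inequality gives $\sum_jI_j^2\le1$.

Condition on $Y_{ij}$ and replace $u_j$ by $U$. The mean of $\chi$ changes by at most $1/2$ if the flip affects $\chi$, and is unchanged otherwise. The unconditional change is thus at most $I_j/2$. Integrating over $t$ with Minkowski's inequality yields $\sum_j(\alpha_{ij}-\alpha_i)^2\le V^2/4$. By the Cauchy–Schwarz inequality,
$$\sum_j\Big(\sum_iw_ib_{ij}(\alpha_{ij}-\alpha_i)\Big)^2\le\|B_\star\|_{1\to2}^2\sum_iw_i^2\sum_j(\alpha_{ij}-\alpha_i)^2\le\frac{V^2}4\|B_\star\|_{1\to2}^2.$$
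The vector $B_\star^{\mathsf T}(\alpha_iw_i)_i$ has norm at least $\lambda\sigma(B_\star)$. Hence $\|h\|\ge\omega$.

Next we bound the variance. The Jordan decomposition of $\nu$ expresses $\phi$ as a difference of two convex $(\Lambda+V)$-Lipschitz functions. Grouping terms by the sign of $w_i$ gives $g=g_1-g_2$, with $g_1$ and $g_2$ convex and $R$-Lipschitz. Let $u^{(j)}$ be $u$ with its $j$th sign flipped. For a subgradient $\partial g_k(u)$, convexity gives $g_k(u)-g_k(u^{(j)})\le2|\partial_jg_k(u)|$. The Efron–Stein inequality then yields
$$\operatorname{Var}g_k\le\tfrac12\sum_j\mathbb E\big(g_k(u)-g_k(u^{(j)})\big)_+^2\le2R^2,$$
so $\operatorname{Var}g\le8R^2$.

Let $\pi=\mathbb P(g(u)\ne0)$. Since $\omega\le R$, we may assume that $\pi\le1/2$. Then $(\mathbb Eg)^2\le\pi\,\mathbb Eg^2$ implies $\mathbb Eg^2\le16R^2$. The variable $Z=h^{\mathsf T}u/\|h\|$ has $\mathbb EZ^4\le3$, so Hölder's inequality gives
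$$\omega\le\mathbb E[gZ]\le4R\,(3\pi)^{1/4}.\qquad∎$$

**Proof of Proposition 1.** Repeat the argument for $\mathcal Z_k$ in Section 4, with Lemma 7 in place of Lemmas 4 and 5. While the codimension is positive, it drops in each round with conditional probability at least $\omega^4/(768R^4)$. Chernoff's bound shows that $\Sigma$ is invertible with probability at least $1-\delta$ at the stated horizon. Since $\phi$ is injective, (2) then recovers $C_\star$. ∎
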